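# Approximation by Ridge Functions and Neural Networks on Sets of Low Dimension

Claude

*Autonomous unpublished manuscript*

We determine how small a set $V$ of weight vectors in $\mathbb R^s$ can be if sums of ridge functions $f(\langle \mathbf v,\cdot\rangle)$, $\mathbf v\in V$, are to be dense in $L^p(\nu)$ for every compactly supported measure $\nu$ of Hausdorff dimension at most $d$. The least dimension of an algebraic cone containing such a set is exactly
$$\min\{s,\lfloor d\rfloor+2\}.$$
It is attained by the integer vectors $(q(0),q(1)t,\dots,q(s-1)t^{s-1})$, where $q$ is a polynomial of degree at most $d$. With these weights, integer thresholds, and any sigmoidal function, networks with one hidden layer are also dense in $C(K)$ for every compact set $K$ of Hausdorff dimension at most $d$. The lower bound comes from a construction, for an arbitrary proper algebraic cone, of a nonzero measure on countably many planes of codimension two whose Fourier transform vanishes on the cone.

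## 1. Introduction

Cybenko [6] showed that networks with one hidden layer and a sigmoidal activation function approximate all continuous functions on compact subsets of $\mathbb R^s$. Chui and Li [5] asked which sets $V$ of weights give ridge functions with dense span in $C(K)$. They found an interpolation property of $V$ that is sufficient for all compact sets $K$ at once. The exact condition, due to Vostrecov and Kreines [15] (see also Lin and Pinkus [13]), is that $V$ lie in no proper algebraic cone. Consequently, an algebraic family of weights that serves every $K$ must have $s$ free parameters in each neuron.

When $s$ is large, however, the inputs often lie on an unknown set of much smaller dimension $d$. The purpose of this paper is to find the number of parameters needed in that case. For approximation in the mean, the answer is $\lfloor d\rfloor+2$ whenever this does not exceed $s$. It does not grow with $s$, and no regularity of the set of inputs is required. For uniform approximation we prove the same upper bound, and a lower bound that is smaller by at most one.

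By duality, the question is which one-dimensional projections determine a measure. Finitely supported measures were treated by Rényi [14] and Heppes [9], and measures on a given quadric by Gröchenig and Jaming [8]. Barański, Gutman, and Śpiewak [3] proved that, for a given measure of dimension $d$, almost every projection of rank $\lfloor d\rfloor+1$ is injective on a set of full measure. Thus $\lfloor d\rfloor+1$ parameters suffice if the weights may be chosen after the measure. Our theorem says that one more is necessary and sufficient if they must be chosen first. For dimension bounds under a different kind of spectral condition, on the wave front set, see [2].

The positive result uses an incidence estimate of Gan, Guo, and Wang [7]. That estimate shows that certain one-parameter families of projections preserve dimension. We must also exclude cancellation between the positive and negative parts of a measure, and we do so by applying the estimate at two scales with two different ranks. On the negative side, Ásgeirsson's mean value theorem [1] supplies annihilating measures of low dimension for quadratic cones. We construct such measures for cones of every degree, by successive corrections in the spirit of Wolff's series [16].

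The results are stated in Section 2. Section 3 contains the density theorem for ridge functions, and Section 4 the construction of annihilating measures. The proofs are completed in Section 5.

## 2. Approximation by a Sigmoidal Function with Few Parameters

Throughout, $s\ge2$ and $1\le p<\infty$. A function $\sigma\in C(\mathbb R)$ is *sigmoidal* if its limits at $-\infty$ and $+\infty$ are $0$ and $1$. A *measure of dimension at most $d$* is a finite positive Borel measure with compact support that is concentrated on a Borel set of Hausdorff dimension at most $d$. For nonempty $V\subset\mathbb R^s$, put
$$\mathcal R(V)=\operatorname{span}\{f(\langle\mathbf v,\cdot\rangle):\mathbf v\in V,\ f\in C(\mathbb R)\}.$$

**Definition.** *The algebraic dimension $\operatorname{adim}V$ is the dimension of the set of common real zeros of the homogeneous polynomials that vanish on $V$.*

If $V$ lies in a cone that is parametrized polynomially, or semialgebraically, by $n$ real numbers, then $\operatorname{adim}V\le n$ (cf. [4, Sect. 2.8]). The scale of the weight counts as a parameter. The condition of Vostrecov and Kreines is $\operatorname{adim}V=s$.

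For $1\le r\le s$, define
$$V_r=\{(q(0),q(1)t,\dots,q(s-1)t^{s-1}):\ t\in\mathbb Z,\ q\in\mathbb Z[z],\ \deg q<r\}.\tag{2.1}$$
This subset of $\mathbb Z^s$ is closed under multiplication by integers, and
$$\operatorname{adim}V_r\le\min\{s,r+1\}.\tag{2.2}$$

**THEOREM 2.1.** *Let $0\le d<s$ and $r=\lfloor d\rfloor+1$, and let $\sigma$ be sigmoidal. Then*
$$\operatorname{span}\{\sigma(\langle\mathbf v,\cdot\rangle+k):\mathbf v\in V_r,\ k\in\mathbb Z\}\tag{2.3}$$
*is dense in $C(K)$ for every compact $K\subset\mathbb R^s$ with $\dim_HK\le d$, and in $L^p(\nu)$ for every measure $\nu$ of dimension at most $d$.*

The main result is that, in the mean, no family of smaller algebraic dimension has this property, whatever activation functions are used.

**THEOREM 2.2.** *Let $0\le d<s$. Among all $V\subset\mathbb R^s$ such that $\mathcal R(V)$ is dense in $L^p(\nu)$ for every measure $\nu$ of dimension at most $d$, the least value of $\operatorname{adim}V$ is*
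$$\min\{s,\lfloor d\rfloor+2\}.$$
*If density in $C(K)$ for all compact $K$ with $\dim_HK\le d$ is required instead, the least value lies between $\lfloor d\rfloor+1$ and $\min\{s,\lfloor d\rfloor+2\}$.*

## 3. Approximation by Ridge Functions

The following is the main result of this section.

**THEOREM 3.1.** *Let $1\le r\le s$, and let $\mu$ be a finite signed measure with compact support that annihilates $\mathcal R(V_r)$. Then $|\mu|(Z)=0$ for every Borel set $Z$ with $\dim_HZ<r$.*

For $\mathbf x=(x_0,\dots,x_{s-1})$ and $0\le m\le s$, write
$$p_{\mathbf x}(t)=\sum_{i=0}^{s-1}x_i\frac{t^i}{i!},\qquad J_t^m\mathbf x=\big(p_{\mathbf x}(t),p_{\mathbf x}'(t),\dots,p_{\mathbf x}^{(m-1)}(t)\big),$$
with $J_t^0=0$. Let $L_t^m=(\ker J_t^m)^\perp$. Uniformly for $|t|\le1$, the number $|J_t^m\mathbf x|$ is comparable to the length of the orthogonal projection of $\mathbf x$ onto $L_t^m$.

We use the following estimate.

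**THEOREM A** (Gan, Guo, and Wang [7, Theorem 2.1]). *Let $1\le m\le s$, $0<\beta<m$, and $\varepsilon>0$, and let $\delta>0$ be small. For each $\theta\in\delta\mathbb Z\cap[-1,1]$, tile $\mathbb R^s$ by a grid $\mathbb T_\theta$ of boxes having $m$ sides of length $\delta$ parallel to $L_\theta^m$ and $s-m$ sides of length $1$. Let $\lambda$ be a nonzero positive measure on the unit ball with $\lambda(B(\mathbf x,R))\le AR^\beta$ for all $\mathbf x$ and $R$. If a family $\mathbb W$ of boxes from these grids covers each point of $\operatorname{supp}\lambda$ at least $\delta^{\varepsilon-1}$ times, then*
$$\#\mathbb W\ge c(\varepsilon,s,\beta)\,\lambda(\mathbb R^s)A^{-1}\delta^{-1-\beta+C_s\sqrt\varepsilon}.$$

We first restate it in terms of multiplicities.

**LEMMA 3.1.** *Let $0\le m\le s$, $0<\eta<1$, and $b\ge1$. There are $\varepsilon,C>0$ with the following property. Let $0<\delta\le1$ and $H\ge1$, and let $F\subset B(\mathbf 0,1/2)$ be a finite set with*
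$$\#(F\cap B(\mathbf x,R))\le H(R/\delta)^m\qquad(\mathbf x\in\mathbb R^s,\ R\ge\delta).$$
*Call $(\mathbf y,t)\in F\times[0,1]$ crowded if more than $H\delta^{-\eta}$ points $\mathbf z\in F$ satisfy $|J_t^m(\mathbf z-\mathbf y)|\le b\delta$. Then*
$$\sum_{\mathbf y\in F}\big|\{t:(\mathbf y,t)\text{ is crowded}\}\big|\le C\delta^\varepsilon\,\#F.\tag{3.1}$$

*Proof.* If $m=0$, then $\#F\le H$ and no pair is crowded. Let $m\ge1$. We may assume that $\delta$ is small. Put $\beta=m-\eta/4$, and choose $\varepsilon\le\eta/2$ with $C_s\sqrt\varepsilon\le\eta/4$.

For each crowded pair $(\mathbf y,t)$, take the nearest $\theta\in\delta\mathbb Z\cap[-1,1]$, and put into $\mathbb W$ all boxes of $\mathbb T_\theta$ that meet the closed ball $B(\mathbf y,\delta)$. For each of these boxes, more than $H\delta^{-\eta}$ points of $F$ project onto $L_\theta^m$ within $O(\delta)$ of the projection of the box. For fixed $\theta$, a point of $F$ is counted in this way a bounded number of times. Hence
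$$\#\mathbb W\le CH^{-1}\delta^{-1+\eta}\,\#F.$$

Let $F'$ consist of those $\mathbf y$ whose term in (3.1) is at least $2\delta^\varepsilon$. If $F'\neq\emptyset$, let $\lambda$ be the sum of the uniform probability measures on the balls $B(\mathbf y,\delta)$, $\mathbf y\in F'$. Its support is covered at least $\delta^{\varepsilon-1}$ times by $\mathbb W$, and Theorem A applies with $A=2^mH\delta^{-m}$. It gives
$$\#\mathbb W\ge cH^{-1}\delta^{-1+\eta/2}\,\#F'.$$
Thus $\#F'\le C\delta^{\eta/2}\#F$, and (3.1) follows. ∎

*Proof of Theorem 3.1.* For each $l\ge0$, the integral $\int\langle\mathbf v,\mathbf x\rangle^l\,d\mu(\mathbf x)$ is a polynomial in the parameters of (2.1). It vanishes for all integer values of the parameters, and hence for all real values. The Fourier transform of $\mu$ therefore vanishes at all vectors (2.1) with real $t$ and $q$.

Taking $q(z)=z(z-1)\cdots(z-l+1)$ gives the vector $t^l(d/dt)^l(1,t,\dots,t^{s-1})$. After a diagonal change of variables, we conclude that
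$$(J_t^r)_*\mu=0\qquad(0<t\le1).\tag{3.2}$$
If $r=s$, this gives $\mu=0$, so let $r<s$ and $\mu\ne0$.

Condition (3.2) is preserved by translations and dilations. We may thus assume that $\nu=|\mu|$ is a probability measure on a half-open cube $Q_0\subset B(\mathbf 0,1/2)$, and that $Z\subset Q_0$. Write $\mu=h\nu$ with $h=\pm1$. Let $Q_l(\mathbf y)$ be the dyadic subcube of $Q_0$ of generation $l$ that contains $\mathbf y$.

*Step 1: A coupling.* Choose $t$ uniformly in $[0,1]$ and, independently, $\mathbf y$ with law $\nu$. Let $\mathbf x$ be a conditionally independent copy of $\mathbf y$ given $(t,J_t^r\mathbf y)$. Then both $(\mathbf x,t)$ and $(\mathbf y,t)$ have law $\nu\times dt$, and almost surely
$$J_t^r(\mathbf x-\mathbf y)=0.\tag{3.3}$$
By (3.2), the conditional expectation of $h(\mathbf y)$ given $(t,J_t^r\mathbf y)$ is zero. Given $(\mathbf y,t)$, we therefore have $h(\mathbf x)\ne h(\mathbf y)$ with probability $1/2$. Hence
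$$\nu(Z)\le2\,\mathbb P(\mathbf y\in Z,\ \mathbf x\ne\mathbf y).$$

If $\mathbf x\neq\mathbf y$, then $t$ is a zero of finite multiplicity of $p_{\mathbf x-\mathbf y}$. Fix $k\ge1$ and $c_0>0$, and let $G$ be the set of triples $(\mathbf x,\mathbf y,t)$ that satisfy (3.3) and
$$p_{\mathbf x-\mathbf y}^{(k-1)}(t)=0,\qquad|p_{\mathbf x-\mathbf y}^{(k)}(t)|\ge c_0.$$
By countable subadditivity, it suffices to prove that $\mathbb P(G\cap\{\mathbf y\in Z\})=0$.

For fixed $\mathbf x$ and a cube $Q$ of large generation $j$, we have
$$\big|\{t:(\mathbf x,\mathbf y,t)\in G\text{ for some }\mathbf y\in Q\}\big|\le C2^{-j}.\tag{3.4}$$
Indeed, let $\mathbf z$ be the center of $Q$ and $g=p_{\mathbf x-\mathbf z}^{(k-1)}$. On the set in (3.4), $|g|\le C2^{-j}$ and $|g'|\ge c_0/2$. A nonconstant $g$ takes each value at most $s$ times, so a change of variables gives (3.4).

*Step 2: Two scales.* We select scales from the growth of the masses of cubes, a device familiar from multiscale arguments such as [11]. Fix $\alpha$ with $\max\{\dim_HZ,r-1\}<\alpha<r$, and put
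$$\gamma=r-\alpha,\qquad\kappa=\frac{\gamma}{3r},\qquad f_{\mathbf y}(l)=-\log_2\nu(Q_l(\mathbf y)).$$
For $\nu$-almost every $\mathbf y$, the function $f_{\mathbf y}$ is finite and nondecreasing, with $f_{\mathbf y}(0)=0$.

Since $\mathcal H^\alpha(Z)=0$, for each $A$ the set of $\mathbf y\in Z$ satisfying $\nu(Q_l(\mathbf y))\le A2^{-\alpha l}$ for all $l$ is $\nu$-null. Thus $f_{\mathbf y}(l)-\alpha l$ is unbounded below for almost every $\mathbf y\in Z$. For such $\mathbf y$ there are infinitely many $j$ with
$$f_{\mathbf y}(j)-f_{\mathbf y}(l)\le\alpha(j-l)\qquad(0\le l\le j).\tag{3.5}$$
Given such a $j$, put $j'=\lfloor(1-\kappa)j\rfloor$, and let $i$ minimize $f_{\mathbf y}(l)-rl$ over $0\le l\le j'$. Then
$$f_{\mathbf y}(i)-f_{\mathbf y}(l)\le r(i-l)\qquad(0\le l\le i).\tag{3.6}$$
Moreover,
$$r(j'-i)\le f_{\mathbf y}(j')-f_{\mathbf y}(i)\le f_{\mathbf y}(j)-f_{\mathbf y}(i)\le\alpha(j-i).$$
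This gives $\gamma(j-i)\le r(j-j')\le r(\kappa j+1)$. For large $j$ we obtain
$$j/2\le i\le(1-\kappa)j.\tag{3.7}$$

For $i,j$ satisfying (3.7) and integers $u,u'\in[0,\alpha j]$, let $E=E(j,i,u,u')$ be the set of all $\mathbf y\in Q_0$ that satisfy (3.5), (3.6), and
$$\lfloor f_{\mathbf y}(j)\rfloor=u,\qquad\lfloor f_{\mathbf y}(i)\rfloor=u'.$$
Each $E$ is a union of cubes of generation $j$. There are $O(j^3)$ such sets for each $j$, and almost every $\mathbf y\in Z$ belongs to infinitely many of them. By the Borel–Cantelli lemma, it remains to show that, for large $j$,
$$\mathbb P(G\cap\{\mathbf y\in E\})\le C2^{-cj},\tag{3.8}$$
with $c,C>0$ independent of $E$.

*Step 3: Removal of crowded pairs.* Put $\delta=2^{-j}$, $\rho=2^{-i}$, and $\omega=\delta/\rho$. By (3.7),
$$\rho^2\le\delta,\qquad\omega\le\delta^\kappa.$$
Let $\mathcal A$ be the family of cubes of generation $i$ that meet $E$. For $R\in\mathcal A$, let $\mathcal B_R$ be the family of cubes of generation $j$ in $R\cap E$. Within each family, the masses agree up to a factor of $2$.

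By (3.6), a cube of generation $l\le i$ contains at most $2\cdot2^{r(i-l)}$ members of $\mathcal A$. By (3.5), a cube of generation $l\in[i,j]$ contains at most
$$2\cdot2^{\alpha(j-l)}\le2\omega^{\gamma-1}\,2^{(r-1)(j-l)}$$
members of $\mathcal B_R$.

Take $\eta=\gamma\kappa/2$ and a large constant $b=b(s)$. We apply Lemma 3.1 in two ways:

(a) to the centers of the cubes in $\mathcal A$, at scale $\rho$, with $m=r$ and $H=C$;

(b) for each $R$, to the centers of the cubes in $\mathcal B_R$ after $R$ is mapped homothetically onto $Q_0$, at scale $\omega$, with $m=r-1$ and $H=C\omega^{\gamma-1}$.

Call $(\mathbf y,t)\in E\times[0,1]$ *good* if the center of $Q_i(\mathbf y)$ is not crowded at $t$ in (a), and the rescaled center of $Q_j(\mathbf y)$ is not crowded at $t$ in (b). Since $\mathbf y$ and $t$ are independent, and the masses in each family are comparable, (3.1) gives
$$\mathbb P(\mathbf y\in E,\ (\mathbf y,t)\text{ is not good})\le C(\rho^\varepsilon+\omega^\varepsilon).\tag{3.9}$$

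*Step 4: Counting good pairs.* Fix $\mathbf x\in Q_0$ and an interval $I\subset[0,1]$ of length $\rho$. Consider all good pairs $(\mathbf y,t)$ with $t\in I$ and $(\mathbf x,\mathbf y,t)\in G$.

Let $(\mathbf y_0,t_0)$ and $(\mathbf y,t)$ be two of them. The polynomial $p_{\mathbf x-\mathbf y}$ vanishes to order at least $r$ at $t$, and $J_{t_0}^r\mathbf x=J_{t_0}^r\mathbf y_0$. Taylor's formula gives
$$|J_{t_0}^r(\mathbf y-\mathbf y_0)|\le C_s'\rho,\qquad|J_{t_0}^{r-1}(\mathbf y-\mathbf y_0)|\le C_s'\rho^2\le C_s'\delta.\tag{3.10}$$

By the first inequality and the goodness of one fixed pair, the points $\mathbf y$ lie in at most $C\rho^{-\eta}$ cubes $R\in\mathcal A$. In each such $R$, choose one of the pairs $(\mathbf y_0,t_0)$ with $\mathbf y_0\in R$. The second inequality and the goodness of this pair show that the points $\mathbf y$ in $R$ lie in at most $C\omega^{\gamma-1-\eta}$ cubes of $\mathcal B_R$.

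By (3.4), the values of $t$ that occur form a set of measure at most
$$C\rho^{-\eta}\omega^{\gamma-1-\eta}\delta=C\rho\,\omega^\gamma\delta^{-\eta}\le C\rho\,\delta^{\gamma\kappa/2}.$$
Sum over $1/\rho$ intervals covering $[0,1]$. Since $\mathbf x$ and $t$ are independent,
$$\mathbb P(G\cap\{\mathbf y\in E,\ (\mathbf y,t)\text{ is good}\})\le C\delta^{\gamma\kappa/2}.$$
Together with (3.9), this proves (3.8), and hence the theorem. ∎

## 4. Measures That Annihilate Ridge Functions

In this section we work in $\mathbb R^N$. We write $\hat\mu(\xi)=\int e^{-i\langle x,\xi\rangle}d\mu(x)$, $D=-i\nabla$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The total variation norm is $\|\mu\|$, and $H^k$ is the $L^2$ Sobolev space.

**THEOREM 4.1.** *Let $N\ge2$, let $P$ be a nonconstant real homogeneous polynomial on $\mathbb R^N$, and let $X$ be its real zero set. There is a nonzero finite signed measure $\mu$ with compact support such that:*

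(i) *$\hat\mu=0$ on $X$;*

(ii) *$\mu$ is concentrated on countably many affine subspaces of dimension $N-2$;*

(iii) *$\operatorname{supp}\mu$ is contained in the union of these subspaces and finitely many spheres.*

We begin with some reductions. A complex measure is enough, because $X=-X$ and so its real and imaginary parts also satisfy (i). We may assume that $P$ has no repeated factor.

The real zeros of a real or complex linear factor lie in a real hyperplane $a^\perp$. Convolution with $\delta_0-\delta_a$ makes a Fourier transform vanish there. It preserves (ii) and (iii), and it does not annihilate any nonzero compactly supported measure. We may therefore remove all linear factors from $P$. If nothing remains, we apply these convolutions to $\delta_0$. This covers $N=2$, with a finitely supported $\mu$.

From now on, $N\ge3$, and $P$ is real and square-free, has degree $m\ge2$, and has no linear factor over $\mathbb C$.

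**LEMMA 4.1.** *For $j=1,2$, there are two-dimensional subspaces $W_j\subset\mathbb R^N$ and real homogeneous polynomials $q_j,E_j$, of degrees $k_j$ and $m-k_j$, such that:*

(a) *$q_j$ is a product of $k_j\ge0$ real linear forms whose restrictions to $W_j$ are nonzero and pairwise nonproportional;*

(b) *$|P(\xi)-q_j(\xi)E_j(\xi)|\le C\operatorname{dist}(\xi,W_j)^2\,|\xi|^{m-2}$;*

(c) *neither $E_j$ nor $q_{3-j}$ vanishes at any point of $(X\cap W_j)\setminus\{0\}$.*

*Proof.* Since $P$ is square-free, its restriction to a generic real plane $W$ has $m$ distinct complex zero lines $\mathbb Cv_1,\dots,\mathbb Cv_m$. Choose the $v_l$ real or in conjugate pairs, and put $\ell_l(\xi)=\nabla P(v_l)\cdot\xi$. The zeros are simple, so $\ell_l$ does not vanish identically on $W$. By Euler's identity, $\ell_l(v_l)=0$. Hence $\ell_l(v_k)\ne0$ for $k\neq l$, and a real multiple $T$ of $\prod_l\ell_l$ agrees with $P$ on $W$.

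The vector $\nabla T(v_l)$ is a multiple of $\nabla P(v_l)$. The two have the same nonzero restriction to $W$, so they are equal. Every first derivative of $P-T$ therefore restricts on $W$ to a binary form of degree $m-1$ with $m$ zero lines, and so vanishes on $W$. Thus $P-T$ vanishes to second order on $W$.

Write $T=qE$, where $q$ is the product of the $\ell_l$ that belong to real zero lines. Then (a), (b), and the assertion about $E$ in (c) hold.

It remains to choose the two planes. The complexification of a generic real plane meets a given complex algebraic cone of codimension at least two only at the origin. For each irreducible complex factor $P_0$ of $P$, the subspace $\{v:\partial_vP_0\equiv0\}$ has codimension at least two, since $P_0$ is not linear. Choose a generic $W_1$ avoiding these subspaces. Then $\partial_{v_l}P$ is prime to $P$ for each of its zeros $v_l$. Also, $q_1$ is prime to $P$.

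Now choose a generic $W_2$ avoiding the cones $\{P=q_1=0\}$ and $\{P=\partial_{v_l}P=0\}$. Every zero $u\ne0$ of $P$ in $W_2$ satisfies $q_1(u)\ne0$ and $\nabla P(u)\cdot v_l\ne0$. The latter inequality gives $q_2(v_l)\ne0$. ∎

Put $Q_j=q_j^2$ and $\|w\|_{(j)}=\|w\|_{H^{2k_j}}$. Let $\Omega$ be the open unit ball. There is a constant $C_0$ such that
$$\|Q_j(D)w\|_{L^1}\le C_0\|w\|_{(j)}\qquad(\operatorname{supp}w\subset\Omega).\tag{4.1}$$

The next lemma is the central step. As seen from $X$, a function in the range of $Q_1(D)$ can be replaced by a measure on planes of codimension two, with a small error in the sum of the ranges of $Q_1(D)$ and $Q_2(D)$. This form of the error allows the step to be repeated.

**LEMMA 4.2.** *Let $U\subset\Omega$ be open, let $w\in H^{2k_1}$ have compact support in $U$, and let $\varepsilon>0$ and $\xi_0\in\mathbb R^N$. There are a measure $\mu$ on finitely many translates of $W_1^\perp$ and functions $w_1,w_2$, all with compact support in $U$, such that*
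$$Q_1\hat w=\hat\mu+Q_1\hat w_1+Q_2\hat w_2\quad\text{on }X,\tag{4.2}$$
*and*
$$\|\mu\|\le C_0\|w\|_{(1)}+\varepsilon,\qquad\|w_j\|_{(j)}<\varepsilon,\qquad|\hat\mu(\xi_0)-Q_1(\xi_0)\hat w(\xi_0)|<\varepsilon.$$
*The same holds with the indices $1$ and $2$ interchanged.*

*Proof.* We may assume that $w\in C_c^\infty(U)$, since the error of a mollification can be added to $w_1$. Choose $\tau>0$ so that the closed $2\tau$-neighborhood of $\operatorname{supp}w$ lies in $U$. Write $x=(x',x'')$ and $\xi=(\xi',\xi'')$ according to $\mathbb R^N=W_1^\perp\oplus W_1$. Put $k=k_1$.

*Step 1: An identity on $X$.* With $M=2m$, define
$$S(\xi)=|\xi|^{2M-2(k_2+m-k)},\qquad G=SQ_2E_1^2+|\xi|^{2M-2m}P^2+|\xi'|^{2M}.$$
The polynomial $G$ is homogeneous of degree $2M$. By Lemma 4.1(c), it is positive on $\mathbb R^N\setminus\{0\}$. Hence $G(D)$ is elliptic and has a fundamental solution that is smooth away from the origin. Cutting this solution off, we obtain a distribution $\Phi$ and a smooth function $\psi$, both supported in $B(0,\tau)$, such that
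$$G\hat\Phi+\hat\psi=1,\qquad|\hat\Phi(\xi)|\le C\langle\xi\rangle^{-2M}.$$
Set
$$\beta_1=|\xi'|^{2M}\hat\Phi+\hat\psi,\qquad\beta_2=S\,(q_1E_1-P)^2\,\hat\Phi.$$
These are Fourier transforms of distributions supported in $B(0,\tau)$. Multiplying $G\hat\Phi+\hat\psi=1$ by $Q_1$ gives
$$Q_1=Q_1\beta_1+Q_2\beta_2\quad\text{on }X.\tag{4.3}$$
By Lemma 4.1(b), on all of $\mathbb R^N$ we have
$$\langle\xi\rangle^{2k_j}|\beta_j(\xi)|\le C\langle\xi'\rangle^4\langle\xi\rangle^{2k-4},\qquad j=1,2.\tag{4.4}$$

*Step 2: Differences in place of derivatives.* Write $q_1(\xi)=\prod_{l=1}^k\langle a_l,\xi\rangle$. Let $B_h$ be the probability measure with
$$\hat B_h(\xi)=\prod_{l=1}^k\left(\frac{\sin(h\langle a_l,\xi\rangle)}{h\langle a_l,\xi\rangle}\right)^2.$$
Fix $h>0$ so small that $B_h$ is supported in $B(0,\tau)$, and that both $\|w-B_h*w\|_{(1)}$ and $|(Q_1(1-\hat B_h)\hat w)(\xi_0)|$ are less than $\varepsilon/2$. Constants may now depend on $h$ and $w$. The distribution
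$$\Delta=Q_1(D)B_h=\sum_zc_z\delta_z$$
is a finite sum of point masses at integer combinations $z$ of the vectors $ha_l$.

By Lemma 4.1(a), for each $\xi''$ all but at most one of the numbers $|\langle a_l,\xi''\rangle|$ are at least $c|\xi''|$. Also, $1+|\langle a_l,\xi''\rangle|\le C\langle\xi'\rangle(1+|\langle a_l,\xi\rangle|)$. It follows that
$$|\hat B_h(\xi)|\le C\langle\xi'\rangle^{2k}\langle\xi''\rangle^{2-2k}.\tag{4.5}$$
This also holds for $k=0$, when $B_h=\delta_0$.

*Step 3: The measure.* Identify $W_1$ isometrically with $\mathbb R^2$. For $0<\eta\le1$, put
$$\Lambda_\eta^0=dx'\otimes\eta^2\sum_{n\in\mathbb Z^2}\delta_{\eta n}.$$
Let $\Lambda$ be the average of the translates of $\Lambda_\eta^0$ by the vectors $h\sum_ln_la_l$, where $1\le n_l\le L$. Define
$$\mu=\Delta*(w\Lambda).$$
This measure has compact support in $U$ and lies on finitely many translates of $W_1^\perp$. Moreover,
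$$\mu=(\Delta*w)\Lambda+\sum_zc_z\,w(\cdot-z)\,(\delta_z*\Lambda-\Lambda).\tag{4.6}$$

Each $\delta_z*\Lambda-\Lambda$ is a combination of translates of $\Lambda_\eta^0$ whose coefficients have absolute sum $O(1/L)$. These translates have uniformly bounded mass on $\Omega$. We can therefore fix $L$ so that the last sum in (4.6) has norm less than $\varepsilon/2$ for all $\eta$.

As $\eta\to0$, convergence of Riemann sums shows that the norm of the first term tends to
$$\|\Delta*w\|_{L^1}=\|B_h*Q_1(D)w\|_{L^1}\le C_0\|w\|_{(1)}.$$
This gives the bound on $\|\mu\|$ for small $\eta$.

*Step 4: The error.* Let $g=w\,dx-w\Lambda$. Then $\hat g\to0$ pointwise as $\eta\to0$. Integration by parts in $x'$ gives, for every $A$ and uniformly in $\eta$,
$$|\hat g(\xi)|\le C_A\langle\xi'\rangle^{-A}.\tag{4.7}$$
Since $\hat\mu=Q_1\hat B_h(\hat w-\hat g)$, the assertion at $\xi_0$ holds for small $\eta$. Define
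$$\hat w_1=(1-\hat B_h)\hat w+\beta_1\hat B_h\hat g,\qquad\hat w_2=\beta_2\hat B_h\hat g.$$
Both $w_j$ are supported within $2\tau$ of $\operatorname{supp}w$, and (4.2) follows from (4.3). Finally, (4.4), (4.5), and (4.7) yield
$$\langle\xi\rangle^{2k_j}|\beta_j\hat B_h\hat g|\le C\langle\xi'\rangle^{-N}\langle\xi''\rangle^{-2},$$
with $C$ independent of $\eta$. The right side is square integrable on $\mathbb R^{N-2}\times\mathbb R^2$. By dominated convergence, the left side tends to zero in $L^2$. Thus $\|w_j\|_{(j)}<\varepsilon$ for small $\eta$. ∎

The last lemma is needed only for (iii). For $n\ge0$, put
$$U_n=\{x:1-2^{-n}<|x|<1\}.$$

**LEMMA 4.3.** *If $w\in H^k$ has compact support in $\Omega$, then there is $\tilde w\in H^k$, with compact support in $U_n$, whose Fourier transform agrees with $\hat w$ on $X$ and which satisfies $\|\tilde w\|_{H^k}\le C_{n,k}\|w\|_{H^k}$.*

*Proof.* By [10, Theorem 10.2.1], $P(D)$ has a fundamental solution $F$ such that $(\partial^\alpha P)\,\widehat{\chi_0F}$ is bounded for every multi-index $\alpha$ and every $\chi_0\in C_c^\infty$. Take $\chi_0=1$ on $B(0,3)$, and put $u=(\chi_0F)*w$. Then $P(D)u=w$ on $\Omega$, and
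$$\|(\partial^\alpha P)(D)u\|_{H^k}\le C\|w\|_{H^k}\quad\text{for all }\alpha.$$
Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\{|x|\le1-2^{-n}\}$, and let $\tilde w=w-P(D)(\chi u)$. The assertions about the support and the Fourier transform are immediate. The norm estimate follows from Leibniz' formula. ∎

*Proof of Theorem 4.1.* Choose $\varphi\in C_c^\infty(U_0)$ and $\xi_0$ with $(Q_1P\hat\varphi)(\xi_0)=1$. Put $w_1^0=P(D)\varphi$ and $w_2^0=0$, and fix a small $\varepsilon>0$.

Suppose that $w_1^n$ and $w_2^n$ have compact support in $U_n$. Apply Lemma 4.2 in $U_n$ to $w_1^n$ and, with the indices interchanged, to $w_2^n$. Let $\mu_n$ be the sum of the two measures obtained. Add the errors that have the same index, and move them into $U_{n+1}$ by Lemma 4.3. This defines $w_1^{n+1}$ and $w_2^{n+1}$. By taking the tolerance in Lemma 4.2 small enough, we arrange that
$$\sum_j\|w_j^{n+1}\|_{(j)}\le\varepsilon2^{-n},\qquad\|\mu_n\|\le C_0\sum_j\|w_j^n\|_{(j)}+\varepsilon2^{-n},$$
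and that $|\hat\mu_0(\xi_0)-1|<1/2$.

Since $\hat w_1^0=P\hat\varphi$ vanishes on $X$, induction gives
$$\hat\mu_0+\dots+\hat\mu_{n-1}+Q_1\hat w_1^n+Q_2\hat w_2^n=0\quad\text{on }X.$$
The series $\mu=\sum_n\mu_n$ converges in norm. By (4.1), the last two terms above tend to zero uniformly, so (i) holds. Since $\sum_{n\ge1}\|\mu_n\|\le(2C_0+1)\varepsilon$, we have $\hat\mu(\xi_0)\ne0$ for small $\varepsilon$. Thus $\mu\ne0$.

Property (ii) holds by construction. A compact subset of $\Omega$ meets only finitely many $U_n$, so $\operatorname{supp}\mu$ lies in the union of the unit sphere and the sets $\operatorname{supp}\mu_n$. This proves (iii). ∎

## 5. Neural Networks with One Hidden Layer

We can now prove the results of Section 2.

*Proof of Theorem 2.1.* A bounded linear functional on $C(K)$ or on $L^p(\nu)$ is represented by a finite signed measure with compact support, concentrated on a Borel set of dimension at most $d<r$. If the functional annihilates $\mathcal R(V_r)$, this measure is zero by Theorem 3.1. By the Hahn–Banach theorem, $\mathcal R(V_r)$ is dense in both spaces.

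By the one-variable case of [5, Theorem 2.1], the functions $\sigma(m\,\cdot+k)$, $m,k\in\mathbb Z$, span a dense subspace of $C[a,b]$ for every compact interval. Hence each $f(\langle\mathbf v,\cdot\rangle)$ with $\mathbf v\in V_r$ is a uniform limit, on any compact set, of combinations of the functions $\sigma(\langle m\mathbf v,\cdot\rangle+k)$. These belong to (2.3), because $m\mathbf v\in V_r$. ∎

*Proof of Theorem 2.2.* Both upper bounds follow from Theorem 2.1 and (2.2).

For the lower bounds, suppose that $\operatorname{adim}V\le n$, where $1\le n\le s-1$. The first $n+1$ coordinates are algebraically dependent on the algebraic cone generated by $V$. Hence a nonconstant homogeneous polynomial $P$ in these coordinates vanishes on that cone.

Take the measure $\mu$ of Theorem 4.1 with $N=n+1$, and place it on $\mathbb R^{n+1}\times\{\mathbf 0\}\subset\mathbb R^s$. For each $\mathbf v\in V$, its Fourier transform vanishes on $\mathbb R\mathbf v$, so its image under $\langle\mathbf v,\cdot\rangle$ is zero. Thus $\mu$ annihilates $\mathcal R(V)$.

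The measure $\nu=|\mu|$ has dimension at most $n-1$. The function $d\mu/d\nu=\pm1$ defines a nonzero bounded functional on $L^p(\nu)$ that vanishes on $\mathcal R(V)$. Taking $n=\min\{s-1,\lfloor d\rfloor+1\}$ proves the first lower bound.

By Theorem 4.1(iii), the compact set $K=\operatorname{supp}\mu$ has dimension at most $n$, and $\mathcal R(V)$ is not dense in $C(K)$. Taking $n=\lfloor d\rfloor$ proves the second lower bound when $d\ge1$. When $d<1$, take $n=1$. Then $K$ is finite, so the lower bound is in fact $2$. ∎

If real values of $t$, $q$, and $k$ are allowed, Theorem 2.1 holds for every continuous nonpolynomial $\sigma$. One only replaces the one-variable theorem of [5] by that of [12].

The two theorems also give a sharp form of the Cramér–Wold theorem.

**COROLLARY 5.1.** *Let $0\le d<s$. A probability measure of dimension at most $d$ is determined, among all probability measures on $\mathbb R^s$, by its images under $\langle\mathbf v,\cdot\rangle$, $\mathbf v\in V_{\lfloor d\rfloor+1}$. If $\operatorname{adim}V<\min\{s,\lfloor d\rfloor+2\}$, then two mutually singular probability measures of dimension at most $d$ have the same images for all $\mathbf v\in V$.*

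*Proof.* Let $\nu_1$ be the given measure, concentrated on a Borel set $Z$ with $\dim_HZ\le d$, and let $\nu_2$ have the same images. The weights span $\mathbb R^s$, so $\nu_2$ has compact support. By Theorem 3.1, $|\nu_1-\nu_2|(Z)=0$. Hence $\nu_2(Z)=1$ and $\nu_1=\nu_2$. For the second assertion, normalize the positive and negative parts of the measure $\mu$ used for the first lower bound above. They have equal mass, since $\hat\mu(0)=0$. ∎

We remark that for uniform approximation the least algebraic dimension has been determined only when $d<1$, where it is $2$, and when $d\ge s-1$, where it is $s$. For $1\le d<s-1$, we do not know whether it equals $\lfloor d\rfloor+1$ or $\lfloor d\rfloor+2$. The planes in Theorem 4.1 accumulate on spheres, which carry no mass but may raise the dimension of the support by one.
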